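\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,booktabs}
\usepackage[hidelinks]{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\epsilon}
\newcommand{\beps}{\bar{\epsilon}}
\newcommand{\one}{\mathbf{1}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}

\begin{document}

\title{Sharp Constants for Pricing Against an Adversarially Moving Target}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A seller posts prices to a buyer whose value in $[0,1]$ is moved by an adaptive adversary at average rate $\beps$, and observes only whether each price is accepted. We determine the leading constant of the optimal revenue loss per step, for long horizons and small $\beps$. The loss is $(1+o(1))\sqrt{2\beps}$ if the rates are announced in advance, and also if they are unknown but non-increasing. If they are both unknown and arbitrary, it is $(1+o(1))\sqrt{2\beta\beps}$, where $\beta\approx3.146$ solves $\beta=2+\ln\beta$. The lower bounds hold for randomized sellers. We also show that adapting to an unknown fixed or non-increasing rate costs an additive $\Theta(T^{-2/3})$ per step over $T$ steps.
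\end{abstract}

\section{Introduction}

A seller offers an item to the same buyer again and again, and the buyer's value drifts between offers. The seller learns one bit per offer. If she prices cautiously, she makes the sale but loses track of the value. If she probes upward, she sooner or later loses a whole sale.

Paes Leme, Sivan, Teng and Worah \cite{PSTW} measure such a seller against the sum of the buyer's values. When the value moves by at most $\eps$ per step, they prove that the optimal loss per step is $\sqrt\eps$ up to logarithmic factors. They extend this to rates that vary over time, provided the rates are known or non-increasing. At this level of precision, it makes no visible difference whether the rate is known or whether it is fixed. For unknown, arbitrary rates they give no revenue guarantee.

We ask how far these bounds can be improved, and answer with lower bounds whose leading constants are attained. It turns out that the seller can do without knowledge of the rates, or without their monotonicity, and keep the same constant. Doing without both multiplies her loss by about $1.77$.

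\paragraph{Motivation} Against a moving value, the loss per step never vanishes, so its leading constant decides how much revenue is lost in the long run. For $\eps=10^{-4}$, the quantity $\sqrt{2\eps}$ is $0.014$, whereas $\sqrt\eps\log_2(1/\eps)$ is $0.13$. Constants also distinguish between designs. The algorithms of \cite{PSTW} alternate between binary search and safe pricing. Our algorithm for a known fixed rate searches only once, and then posts the same V-shaped pattern of prices after every rejection.

Section \ref{sec:setting} fixes the model, and Section \ref{sec:results} describes the results and the ideas behind them.

\paragraph{Related Work} The closest work is \cite{PSTW}, from which we take the model, the use of confidence intervals, and the idea of testing a guessed rate at random steps. Feng and Rezaeimoghadam \cite{FR} allow arbitrary rates under a known bound $V$ on the total variation. Without contexts, they obtain total loss $O((\sqrt{TV}+1)\log T)$ and a lower bound $\Omega(\sqrt{TV}+\log\log T)$ for deterministic sellers. They also treat contextual pricing. Neither paper determines a leading constant.

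For a constant value, Kleinberg and Leighton \cite{KL} show that the optimal total loss is $\Theta(\log\log T)$. Their algorithm raises the price in small increments until it is rejected, and so do ours. The same feedback and payoff appear in the congestion control model of Karp, Koutsoupias, Papadimitriou and Shenker \cite{KKPS}, who study competitive ratios against a moving threshold; see also \cite{AB}.

\section{Setting}\label{sec:setting}

\paragraph{General setting.} There are $T\ge2$ steps, and the seller knows $T$. At step $t$ the buyer has value $v_t\in[0,1]$. The seller posts $p_t\in[0,1]$ and observes $\sigma_t=\one\{v_t\ge p_t\}$. She may randomize. The adversary is \emph{adaptive}, as in \cite{PSTW}. It chooses $v_1$, and after seeing $p_1,\dots,p_t$ it chooses a \emph{changing rate} $\eps_t\in[0,1]$ and a value $v_{t+1}$ with $|v_{t+1}-v_t|\le\eps_t$. The \emph{average rate is at most $\beps$} if $\sum_{t<T}\eps_t\le\beps T$ on every run. The rate is \emph{fixed} if every $\eps_t$ equals a number $\eps$ chosen beforehand. The rates are \emph{known} if the whole sequence is chosen and announced before step 1.

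\paragraph{Loss metric.} The loss at step $t$ is $v_t-p_t\sigma_t$. We write $L$ for the total loss and call $\E[L]/T$ the \emph{revenue loss}.

\paragraph{Conventions.} Our algorithms may name any real price. A negative price is implemented by posting $0$, and a price above $1$ by posting $1$ and proceeding as after a rejection. This does not increase the loss.

Our adversaries in Theorems \ref{thm:known} and \ref{thm:arb} are randomized and do not depend on the seller's algorithm. In analyzing them we may therefore fix the seller's coins. Given the history before any step, the prices she posts from that step up to her next rejection then form an initial segment of a fixed sequence.

\section{Our Results and Techniques}\label{sec:results}

Let $\beta\approx3.146$ be the root of $\beta=2+\ln\beta$ that exceeds $1$.

\paragraph{Our results} The table gives the optimal revenue loss up to a factor $1+o(1)$, when first $T\to\infty$ and then $\beps\to0$.

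\begin{center}
\begin{tabular}{lll}
\toprule
Changing rates & Known & Unknown\\
\midrule
Fixed & $\sqrt{2\beps}$ (Theorem \ref{thm:known}) & $\sqrt{2\beps}$ (Theorem \ref{thm:unknown})\\
Non-increasing & $\sqrt{2\beps}$ (Theorem \ref{thm:schedule}) & $\sqrt{2\beps}$ (Theorem \ref{thm:mono})\\
Arbitrary & $\sqrt{2\beps}$ (Theorem \ref{thm:schedule}) & $\sqrt{2\beta\beps}$ (Theorem \ref{thm:arb})\\
\bottomrule
\end{tabular}
\end{center}

The lower bound of Theorem \ref{thm:known} covers all five entries equal to $\sqrt{2\beps}$. The lower bound in the last entry holds even if the seller is told $\beps$. The algorithms in the right column use only $T$ and an accuracy parameter $\eta$.

Knowledge of a fixed rate does matter for the term that vanishes with $T$. With a known rate this term is $O(\log T/T)$. With an unknown fixed or non-increasing rate its optimal order is $T^{-2/3}$. The analysis in \cite{PSTW} gives $T^{-1/2}$ up to logarithms.

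\paragraph{Our techniques}
\emph{Step 1: a hidden turn (Section \ref{sec:known}).} The adversary raises the value for a geometric time with mean $m$, and then lowers it until a price is rejected. As with an equal-revenue distribution, the seller has no good response. Every upward step costs her about $1/m$ in expectation and every downward step about $2\eps m$. Both equal $\sqrt{2\eps}$ when $m=(2\eps)^{-1/2}$. To keep the value near $1$, we let $m$ depend on the current value.

\emph{Step 2: wrong guesses are cheap (Section \ref{sec:unknown}).} The matching algorithm tolerates a guessed rate that is too small, provided the value stays below the upper confidence bound. Rare random checks detect a violation, and the rate limits the damage done before detection.

\emph{Step 3: charging for movement (Section \ref{sec:dynamic}).} With arbitrary hidden rates, the adversary combines the hidden turn with a rare upward jump. We charge it for upward and downward movement and bound the loss in one cycle of the resulting game. The adversary then adjusts the charges online to respect its budget on every run. When the rates are announced, the seller can plan her probes around them and return to $\sqrt{2\beps}$ (Appendix \ref{sec:schedule}).

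\paragraph{Comment on the scope.} The two sharp lower bounds use an adversary that reacts to past prices. Against a deterministic seller this can be replaced by a sequence fixed in advance. We do not determine the constants for a randomized seller facing an oblivious adversary, and we do not treat the symmetric loss or the stochastic environment of \cite{PSTW}.

\section{The Changing Rate is Fixed and Known}\label{sec:known}

\begin{theorem}\label{thm:known}
Let the changing rate be a fixed, known $\eps$. A deterministic algorithm has revenue loss at most $\sqrt{2\eps}+O(\eps+\log T/T)$. If $T\ge1/\eps$, an adaptive adversary forces every algorithm to have revenue loss at least $\sqrt{2\eps}-O(\eps^{2/3})$.
\end{theorem}

We prove one lemma for each direction, in the generality needed later. The first says that a seller who does not know when the value began to fall loses money on the sales she makes during the fall.

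\begin{lemma}\label{lem:turn}
Fix real sequences $(u_j)$ and $(p_j)$, a number $\zeta>0$, and integers $K,N\ge1$. Let $S$ be a random nonnegative integer with $\Pr[S>k]\ge m_k\Pr[S=k]$ for all $k$, where $m_k\ge0$. Put $v_j=u_j-\zeta(j-S)^+$. Let $\nu$ be the largest $j\in\{0,\dots,\min(N,S+K)\}$ such that $v_i\ge p_i$ for all $1\le i\le j$. Then
\[
\E\sum_{j=1}^{\nu}(v_j-p_j)\ \ge\ \zeta\,\E\big[m_S\,(\nu-S)^+\big].
\]
\end{lemma}

\begin{proof}
Fix $j\le N$. The set of integers $S\ge0$ for which $\nu\ge j$ is closed upward, and it contains either all or none of the integers $S\ge j$. If it is nonempty, it therefore equals $\{S\ge s\}$ for some $s\le j$, and $p_j\le u_j-\zeta(j-s)$. On this set $v_j-p_j\ge\zeta(\min(S,j)-s)$. Hence
\[
\E\big[(v_j-p_j)\one\{\nu\ge j\}\big]\ge\zeta\sum_{k=s}^{j-1}\Pr[S>k]\ge\zeta\,\E\big[m_S\one\{S<j\le\nu\}\big].
\]
If the set is empty, both ends are zero. Sum over $j$.
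\end{proof}

The algorithm has a guess $\gamma\in(0,1]$ for the rate. After each rejection its price falls for $m$ steps and then climbs.

\begin{quote}
\textbf{Algorithm 1.} Set $m=\lceil(2\gamma)^{-1/2}\rceil$ and $n_0=\lceil\log_2(2/\gamma)\rceil$.

\emph{Search.} Start from the interval $[0,2)$. For $n_0$ steps, post the midpoint and keep the half indicated by the feedback. Between steps, widen the interval by $\gamma$ on each side. Let $x$ be the right end of the last half kept.

\emph{Cycle.} At step $j=1,2,\dots$ of a cycle, put $r_j=x+\gamma j$ and post
\[p_j=r_j-4\gamma-2\gamma\min(j,m).\]
Let $\tau$ be the step of the first rejection. If $\tau\le m$, stop with an \emph{alarm}. Otherwise the cycle is \emph{complete}: set $x\leftarrow p_\tau$ and begin a new one.

\emph{Optional checks.} A cycle step that is an even-numbered step of the run may be replaced by a \emph{check}, which posts $r_j$. If it sells, stop with an alarm. Otherwise continue as if $p_j$ had sold.
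\end{quote}

\begin{lemma}\label{lem:saw}
Consider a run of Algorithm 1 with $n$ steps and $C$ checks, on values that change by at most $\eps$ per step.
\begin{enumerate}
\item[(a)] If $\eps\le\gamma$, there is no alarm, and $v_t<r_t$ at every cycle step.
\item[(b)] If $\eps\ge\gamma$, the total loss is at most $(\sqrt{2\eps}+7\eps)n+\sum_te_t+5C+n_0+1$, where $e_t=(v_t-r_t)^+$ and the sum is over cycle steps.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) We show that the value at the step before each cycle lies in $[x-4\gamma,x)$. This holds for the first cycle, because the $i$th half kept contains the current value and has length at most $2^{1-i}+2\gamma$. Given the claim for a cycle, we have $v_j<r_j$ for all $j$ and $v_j\ge p_j$ for $j\le m$, so there is no alarm. Suppose the cycle ends at $\tau>m$. No two consecutive steps are checks, so some $j\in\{\tau-2,\tau-1\}$ has $j\ge m$ and $v_j\ge p_j$. Then $p_\tau>v_\tau\ge p_\tau-2\gamma(\tau-j)\ge p_\tau-4\gamma$, which is the claim for the next cycle.

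(b) Let $W=2\gamma(m+2)\le\sqrt{2\gamma}+6\gamma$, and consider a complete cycle. We have $r_\tau-v_\tau>2\gamma m$, and $r_j-v_j$ grows by at most $\gamma+\eps$ per step. Thus, with $g_i=(2\gamma m-i(\gamma+\eps))^+$, a sale at step $j<\tau$ loses at most
\[(r_j-p_j)-g_{\tau-j}+e_j.\]
This expression is at least $-2\gamma m\ge-4$, so the loss of a check exceeds it by at most $5$. We have $2\gamma m^2\ge1$, and $g_i=0$ for $i\ge m$. Comparing $\sum_{i\ge0}g_i$ with an integral for the second bound, we get
\[
\sum_{j<\tau}(r_j-p_j)=W(\tau-1)-\gamma m(m-1)\le W\tau-\gamma m-\frac12,
\qquad
\sum_{i=1}^{\tau-1}g_i\ge\frac{\gamma}{\gamma+\eps}-2\gamma m.
\]
The rejection loses at most $1$. Apart from the $e_j$ and the checks, the cycle therefore loses at most
\[
W\tau+\gamma m+\frac{\eps-\gamma}{2(\eps+\gamma)}\le(\sqrt{2\gamma}+7\gamma)\tau+\sqrt{\eps/\gamma}-1\le(\sqrt{2\eps}+7\gamma)\tau,
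\]
where the last step uses $\tau\sqrt{2\gamma}\ge1$. In an incomplete final cycle, each ordinary sale loses at most $W+e_j$, each check at most $1$, and there is at most one other rejection. The search loses at most $n_0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:known}]
For the upper bound, run Algorithm 1 without checks and with $\gamma=\max(\eps,T^{-2})$. Apply both parts of Lemma \ref{lem:saw} with $\gamma$ as the bound on the rate.

For the lower bound we may assume that $\eps$ is small. Put
\[
c=\sqrt{2\eps},\qquad d=\lceil\eps^{-5/6}\rceil,\qquad K=\lceil\eps^{-2/3}\rceil,\qquad a_i=2ci/d .
\]
Say that the value $1-i\eps$ has \emph{depth} $i$. Let $h_i=c^2/(c^2+a_i)$ for $0\le i\le d-K$, and $h_i=0$ for larger $i$.

The adversary starts from a fictitious $v_0=1$ and plays in cycles. A cycle begins in a rising state. When rising at depth $i$, the adversary \emph{turns} with probability $h_i$, and otherwise takes the next value at depth $i-1$. After a turn, the depth increases by one per step, starting at once. The cycle ends at its first rejection or its $K$th downward step. Since $h_0=1$ and there are no turns below depth $d-K$, the depth stays in $[0,d]$.

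\emph{Loss on sales.} Condition on the history before a cycle that starts from depth $i_0$. Let $S$ be the number of upward moves its coins prescribe before the turn. Lemma \ref{lem:turn} applies with $u_j=1-(i_0-j)\eps$, $\zeta=c^2$, $m_k=a_{i_0-k}/c^2$ for $k\le i_0$, and $N$ the number of remaining steps. In expectation, then, each downward step with a sale costs at least $a_{i'}$, where $i'$ is the depth of the preceding turn. If the step lands at depth $i$, then $a_{i'}\ge a_i-2cK/d$.

Let $D_i$ count the moves from depth $i-1$ to $i$, and $U_i$ the reverse moves. Let $R$ count the downward steps with a rejection. Each rejection loses at least $1-d\eps$, and $a_i\le2c$. With $w=1-d\eps-2c$, we obtain
\begin{equation}\label{eq:lb}
\E[L]\ge\sum_{i=1}^da_i\,\E[D_i]+w\,\E[R]-2cKT/d.
\end{equation}

\emph{Number of rejections.} Each turn leads to a rejection, to $K$ downward steps, or to the end of the horizon. So $R$ is at least the number of turns minus $T/K+1$. For $1\le i\le d-K$, the expected number of turns at depth $i$ is $\frac{h_i}{1-h_i}\E[U_i]=(c^2/a_i)\E[U_i]$.

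Substitute this into \eqref{eq:lb} and use $D_i\ge U_i$. The coefficient of $\E[U_i]$ becomes $a_i+wc^2/a_i\ge2cw$ for $i\le d-K$, and $a_i\ge2c(1-K/d)$ otherwise. Also $\sum_iU_i\ge(T-d)/2$. Therefore
\[
\E[L]\ge c\,\min(w,1-K/d)\,(T-d)-2cKT/d-T/K-1.
\]
Both $1-w$ and $K/d$ are $O(\eps^{1/6})$. For $T\ge1/\eps$ the right side is $T(c-O(\eps^{2/3}))$.
\end{proof}

\section{The Changing Rate is Fixed and Unknown}\label{sec:unknown}

Hiding a fixed rate leaves the constant unchanged, but it raises the vanishing term by a power of $T$.

\begin{theorem}\label{thm:unknown}
For every $\eta\in(0,1)$, one algorithm has revenue loss at most
\[(1+\eta)\sqrt{2\eps}+O(\eps)+O_\eta(T^{-2/3})\]
for all fixed rates $\eps\in[0,1]$. Conversely, let $A\ge1$ and $T\ge400A^2$. If one algorithm has revenue loss at most $A\sqrt\eps+\rho$ for all fixed rates $\eps\in[0,1]$, then $\rho=\Omega((AT)^{-2/3})$.
\end{theorem}

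\begin{proof}
The lower bound hides a change in a block that the seller is unlikely to explore, a standard argument for non-stationary bandits \cite{GM}. Let $n=\lceil(20AT)^{2/3}\rceil\le T$, and suppose $\rho\le1/(8n)$. On the constant sequence $v_t=1/2$, the expected number of prices above $1/2$ is at most $2\rho T$. There are at least $T/(2n)$ disjoint blocks of $n$ steps. So some block contains no such price with probability at least $1/2$.

Change the value at the $j$th step of that block to $1/2+\min(j,n-j)/n$. The new sequence has rate $1/n$. With probability at least $1/2$ the seller receives the same feedback as before, and then she loses at least $\lfloor n^2/4\rfloor/n\ge n/5$. Hence
\[
\frac n{10}\le\frac{AT}{\sqrt n}+\rho T\le\frac n{20}+\frac T{8n}.
\]
This gives $n^2\le5T/2$, which is false. Thus $\rho>1/(8n)$.

For the upper bound we increase the guess slowly.

\begin{quote}
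\textbf{Algorithm 2.} For $i=0,1,\dots$, run Algorithm 1 until an alarm, with guess $\gamma_i=\min\{1,(1+\eta)^i\eta^{-5}T^{-4/3}\}$. Make each eligible step a check independently with probability $q_i=\eta\sqrt{\gamma_i}$.
\end{quote}

By Lemma \ref{lem:saw}(a), the first run with $\gamma_i\ge\eps$ never ends and has all $e_t=0$. So there are $O_\eta(\log T)$ runs, and all their guesses are at most $\eps^*=\max\{\gamma_0,(1+\eta)\eps\}$. The expected number of checks is at most $\eta\sqrt{\eps^*}\,T$. Lemma \ref{lem:saw}(b), with $\eps^*$ as the bound on the rate, gives
\begin{equation}\label{eq:unk}
\E[L]\le(1+O(\eta))\sqrt{2\eps}\,T+O(\eps T)+O_\eta(T^{1/3})+\E\sum_te_t .
\end{equation}

Consider a run with $\gamma_i<\eps$. Extend $r_t$ and $e_t$ to the search by letting $r_t$ be the right end of the current interval. At each step, either $r_{t+1}=r_t+\gamma_i$, or $v_t<p_t$ and $r_{t+1}=p_t+\gamma_i$. So $e_t$ starts at $0$ and grows by at most $\eps$ per step. Also $e_t\le1$, because $r_t>0$.

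Let $N$ count the steps of this run that are eligible for a check and have $v_t\ge r_t$. The value is chosen before the coin is tossed, so each of them ends the run with probability at least $q_i$. Thus $\Pr[N>k]\le(1-q_i)^k$. At each such step, $e_t$ was zero at most $n_0+2N$ steps earlier, whence
\[e_t\le\min\{1,\eps(n_0+2N)\}\le\sqrt{\eps(n_0+2N)}.\]
Since $n_0=O(1/q_i)$, the eligible steps contribute $O(\sqrt\eps\,q_i^{-3/2})$ to $\E\sum_te_t$. Every other cycle step, except possibly the first, follows an eligible step and has $e_t\le e_{t-1}+\eps$. Finally,
\[\sum_{i:\,\gamma_i<\eps}q_i^{-3/2}=O\big(\eta^{-5/2}(\eta^{-5}T^{-4/3})^{-3/4}\big)=O(\eta T).\]
So $\E\sum_te_t=O(\eta\sqrt\eps\,T+\eps T)+O_\eta(\log T)$. Substitute into \eqref{eq:unk} and rescale $\eta$.
\end{proof}

\section{The Changing Rate is Dynamic and Unknown}\label{sec:dynamic}

Non-increasing rates reduce to fixed ones. The lower bounds of Theorems \ref{thm:known} and \ref{thm:unknown} show that the constant $\sqrt2$ and the exponent $2/3$ below are optimal.

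\begin{theorem}\label{thm:mono}
For every $\eta\in(0,1)$, one algorithm has revenue loss at most $(1+\eta)\sqrt{2\beps}+O(\beps)+O_\eta(T^{-2/3})$ whenever the rates are non-increasing with average at most $\beps$.
\end{theorem}

\begin{proof}
Divide time into blocks of lengths $n_k=\lceil(1+\eta)^k/\eta\rceil$ for $k\ge0$, so that $n_k\le(1+2\eta)n_{k-1}$. In block $k$, run Algorithm 2 afresh with horizon $n_k$. Complete the last block with constant values, which only adds loss. Block $0$ loses $O(1/\eta)$.

For $k\ge1$, let $\delta_k$ be the rate at the last step of block $k-1$. It is determined before block $k$ begins, it bounds every rate in block $k$, and it is at most every rate in block $k-1$. Hence $\sum_{k\ge1}n_k\delta_k\le(1+2\eta)\beps T$ and $\sum_{k\ge1}n_k\le(1+2\eta)T$. By Cauchy--Schwarz, $\sum_{k\ge1}n_k\sqrt{2\delta_k}\le(1+2\eta)\sqrt{2\beps}\,T$. Apply Theorem \ref{thm:unknown} conditionally in each block, use $\sum_kn_k^{1/3}=O_\eta(T^{1/3})$, and rescale $\eta$.
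\end{proof}

Without monotonicity this guarantee is impossible.

\begin{theorem}\label{thm:arb}
Fix $\eta\in(0,1)$, and let the rates be unknown and arbitrary with average at most $\beps$. If $\beps>0$ is small enough in terms of $\eta$ and $T\ge\beps^{-2}$, an adaptive adversary forces revenue loss at least $(1-\eta)\sqrt{2\beta\beps}$, even on algorithms that know $\beps$. Conversely, one algorithm has revenue loss at most $(1+\eta)\sqrt{2\beta\beps}+O_\eta(\beps+T^{-1/6})$ for all $\beps$.
\end{theorem}

The constant $\beta$ enters the lower bound through the inequality
\begin{equation}\label{eq:beta}
\beta(1-e^{-y})\le1+y\qquad(y\ge0).
\end{equation}
It holds because the right side minus the left is convex, with minimum $2+\ln\beta-\beta=0$ at $y=\ln\beta$.

\begin{proof}[Proof of the lower bound]
Let $\eps=\beps-\beps^2$, so that $\eps T+1\le\beps T$. All $o(1)$ terms below are uniform and refer to $\eps\to0$. Put
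\[
c^*=(1-\eta)\sqrt{2\beta\eps},\quad J=\eps^{2/5},\quad K=\lceil\eps^{-1/4}\rceil,\quad N=\lceil\eps^{-1/2}\ln(1/\eps)\rceil,\quad\zeta=J/K.
\]

\emph{One cycle.} A cycle has a base value $x\in[1-2\eps^{1/7},1-J]$ and charges $a,b\ge0$ per unit of upward and downward movement. Assume that
\[c:=c^*-(a+b)\eps/2>0.\]
Set $m=b+1/J=O(\eps^{-1/2})$ and $\pi=ce^{-a/m}/J=O(\eps^{1/10})$. The adversary secretly chooses one of two branches.
\begin{itemize}
\item \emph{Jump}, with probability $\pi$. The value is $x+J$. The cycle ends at the first step with a price above $x$, or at step $N$.
\item \emph{Slide}, with probability $1-\pi$. Draw $S\ge0$ with $\Pr[S\ge k]=(m/(m+1))^k$, and let $v_j=x-\zeta(j-S)^+$. The cycle ends at the first rejection, or at step $\min(N,S+K)$.
\end{itemize}
Let $\tau$ be the length of the cycle and $\Lambda$ its loss. Let $U,D\le J$ be its upward and downward movement, measured from $x$. We claim that, given any earlier history,
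\begin{equation}\label{eq:cycle}
\E[\Lambda-aU-bD-c\tau]\ge\eta-o(1).
\end{equation}

Let $p_1,p_2,\dots$ be the prices that the seller posts as long as all of them sell. Let $s$ be the first $j\le N$ with $p_j>x$, or $s=N$ if there is none. In a jump, $\tau=s$, $U=J$, $D=0$ and $\Lambda\ge J(s-1)$.

Now condition on a slide, where $U=0$. Lemma \ref{lem:turn} applies with $u_j=x$ and $m_k=m$. As $\nu\ge\tau-1$, the expected loss on sales is at least $m(\E[D]-\zeta)$, and $m\zeta=o(1)$. The slide ends in a rejection unless $D=J$ or $S>N-K$. These events have probabilities at most $\E[D]/J$ and $o(1)$. A rejection loses $1-o(1)$. Since $m=b+1/J$, it follows that $\E[\Lambda-bD]\ge1-o(1)$ in a slide. Moreover $\tau\le\min(s,S)+K$, and
\[\E[\min(s,S)]=m\big(1-(1+1/m)^{-s}\big)\le m(1-e^{-s/m}).\]

The quantities $\pi$, $\pi J$, $\pi cN$ and $cK$ are all $o(1)$. Combining the branches, the left side of \eqref{eq:cycle} is at least
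\[1-o(1)-cm(1-e^{-s/m})+ce^{-a/m}(s-a).\]
The part depending on $s$ is convex and is minimized at $s=a$. By \eqref{eq:beta}, the whole expression is therefore at least $1-o(1)-c(a+m)/\beta$. Now $c(a+m)=c(a+b)+o(1)$, and the definition of $c$ gives $c(a+b)\le(c^*)^2/(2\eps)=(1-\eta)^2\beta$. This proves \eqref{eq:cycle}.

\emph{Choosing the charges.} The seller can influence how far the value moves, so the adversary must regulate both its spending and its position. We use two virtual queues, as in the drift-plus-penalty method \cite{Neely}. Let $\kappa=\eps^{2/3}$ and start with $X=Y=0$. Each cycle uses
\[x=1-\eps^{1/7}+X-Y,\qquad a=X/\kappa,\qquad b=Y/\kappa.\]
If $c>0$, the adversary plays the cycle above. Otherwise it plays an \emph{idle} cycle, consisting of one step at value $x$, with $U=D=0$. It then updates
\[X\leftarrow(X+U-\eps\tau/2)^+,\qquad Y\leftarrow(Y+D-\eps\tau/2)^+.\]
The sum $X+Y$ can grow only when it is below $2\kappa c^*/\eps$, and then by at most $J$. So $X+Y=O(\eps^{1/6})$ always, and $x$ stays in the required range. We let the last cycle finish after step $T$, extending the seller arbitrarily. This adds at most $N$ steps.

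\emph{The budget.} Let $z,z'\ge0$ be the amounts added by the two positive parts in an update. The cycle ends at value $x+U-D$, and the next base value is $x+U-D+z-z'$. The movement from one base value to the next is thus at most $U+D+z+z'$, which equals $\eps\tau$ plus the change in $X+Y$. The total movement is at most $\eps(T+N)+O(\eps^{1/6})\le\beps T$ on every run. The adversary takes $\eps_t=|v_{t+1}-v_t|$.

\emph{The loss.} Let $\Psi=(X^2+Y^2)/(2\kappa)$. Its change over a cycle satisfies
\[
\Delta\Psi\le aU+bD-\frac{(a+b)\eps\tau}2+\frac{(U-\eps\tau/2)^2+(D-\eps\tau/2)^2}{2\kappa}.
\]
If $c>0$, the last term is at most $J^2/\kappa=o(1)$, and \eqref{eq:cycle} gives $\E[\Lambda-c^*\tau-\Delta\Psi]\ge0$ conditionally on the past. In an idle cycle, $\Lambda-c^*\tau-\Delta\Psi\ge-c-\eps^2/(4\kappa)\ge-\eps$. There are at most $T$ cycles, and whether a cycle is played is determined by its past. Summing, and using that $\Psi$ starts at $0$ and is nonnegative, we get $\E[L]\ge(c^*-\eps)T-N$. The revenue loss is at least $(1-\eta-o(1))\sqrt{2\beta\beps}$. Rescale $\eta$.
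\end{proof}

The matching algorithm again repeats one pattern of prices after each rejection. This time the pattern is exponential.

\begin{lemma}\label{lem:exp}
For each $\eta\in(0,1)$ there is $M_0\ge1$ with the following property. For every $M\ge M_0$, a deterministic algorithm has total loss at most $(1+\eta)(\beta n/M+MV/2)+3M$ on every value sequence, where $n$ is its length and $V=\sum_t|v_{t+1}-v_t|$.
\end{lemma}

\begin{proof}
Put $b=M/(\beta-1)$ and $c=\beta/M$. Define
\[f(j)=\frac{(1+1/b)^{j-1}-\beta}{M}\qquad(1\le j\le a),\]
where $a$ is the first index at which this expression is nonnegative. Then $b\le a\le b\ln\beta+O(1)$. For $j>a$, define $f(j)=(1+\eta)f(j-1)+\eta c$.

\begin{quote}
\textbf{Algorithm 3.} Start with $x=1$. At step $j$ of a cycle, post $x+f(j)$. At the first rejection, set $x$ to the rejected price and begin a new cycle.
\end{quote}

Always $x>0$, and $f(j)+c$ grows by a factor $1+\eta$ per step after step $a$. So every cycle has at most $\bar a=a+O(\eta^{-1}\log M)$ steps. Since $b(1+\ln\beta)=M$, we have $\bar a+(1+\eta)b\le(1+\eta)M$ once $M_0$ is large enough. From $f(1)=-1/b$ and $b(f(j+1)-f(j))=f(j)+c$ for $j<a$, induction gives
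\begin{equation}\label{eq:profile}
1-\sum_{j<\tau}f(j)+bf(\tau)=c(\tau-1)\qquad(1\le\tau\le a).
\end{equation}

Consider a cycle that ends with a rejection at step $\tau$, and let $h=\max_{j\le\tau}(v_j-x)^+$. Its loss $\Lambda$ is at most $1-\sum_{j<\min(\tau,a)}f(j)+\bar ah$. If $\tau\le a$, then \eqref{eq:profile} gives $\Lambda+bf(\tau)\le c\tau+\bar ah$. If $\tau>a$, then \eqref{eq:profile} at $a$ gives $\Lambda\le c\tau+\bar ah$, and the sale at step $\tau-1$ gives $f(\tau)\le(1+\eta)h+\eta c$. Using $b\le a$, in both cases
\[\Lambda+bf(\tau)\le(1+\eta)(c\tau+Mh).\]
The terms $f(\tau)$ are the increments of $x$, so their sum is at least $-1$. In the first cycle $h=0$, and just before any later cycle the value is below $x$. Hence the sum of the $h$ is at most the total upward movement, which is at most $(V+1)/2$. An unfinished last cycle loses at most $\bar a$. Adding these bounds proves the lemma.
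\end{proof}

\begin{proof}[Proof of the upper bound in Theorem \ref{thm:arb}]
A seller who knew $\beps$ would take $M=\sqrt{2\beta/\beps}$. We tune $M$ by online gradient descent \cite{Zink}. This is possible because a uniformly random price sells with probability $v_t$, so the seller can estimate her own loss.

Let $n=\lceil T^{1/3}\rceil$, $M_{\max}=M_0T^{1/6}$, $A=(1+\eta)\beta n$ and $\alpha=M_{\max}/\sqrt{nT}$. Divide time into blocks $k=1,2,\dots$ of length $n$, completing the last with constant values.

\begin{quote}
\textbf{Algorithm 4.} Start with $M_1=M_0$. In block $k$, make each step a \emph{probe} independently with probability $1/n$. A probe posts a uniform price in $[0,1]$. On the other steps, run a fresh copy of Algorithm 3 with parameter $M_k$. Let $\hat L_k$ be $n$ times the number of probes that sell, minus the revenue of the block. Put $g_k=(\hat L_k-2A/M_k)/M_k$, and let $M_{k+1}$ be the point of $[M_0,M_{\max}]$ nearest to $M_k-\alpha g_k$.
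\end{quote}

Let $L_k$, $V_k$ and $P_k$ be the loss, the variation and the number of probes in block $k$. Given the earlier blocks, $\hat L_k$ and $L_k$ have the same expectation, and $\E[g_k^2]=O(n^2)$. Passing to a subsequence does not increase variation, so Lemma \ref{lem:exp} gives
\[z_k:=\frac{L_k-A/M_k}{M_k}\le\frac{(1+\eta)V_k}2+3+P_k .\]
The convex function $\phi_k(M)=A/M+Mz_k$ satisfies $\phi_k(M_k)=L_k$. Its derivative $\phi_k'(M_k)$ has the same conditional expectation as $g_k$. For any fixed $M\in[M_0,M_{\max}]$, expanding $(M_{k+1}-M)^2$ gives
\[\sum_kg_k(M_k-M)\le\frac{M_{\max}^2}{2\alpha}+\frac\alpha2\sum_kg_k^2.\]
By convexity,
\[
\E[L]\le\E\sum_k\phi_k(M)+O(M_{\max}\sqrt{nT})\le(1+\eta)\Big(\frac\beta M+\frac{M\beps}2\Big)T+O_\eta(T^{5/6}).
\]
Take $M=\sqrt{2\beta/\beps}$ if this lies in $[M_0,M_{\max}]$. If it is larger, $M=M_{\max}$ gives revenue loss $O_\eta(T^{-1/6})$. If it is smaller, the trivial bound $1$ is $O_\eta(\beps)$.
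\end{proof}

\appendix

\section{The Changing Rate is Dynamic and Known}\label{sec:schedule}

Here we show that, to leading order, no announced sequence of rates is harder than the constant one with the same average.

\begin{theorem}\label{thm:schedule}
Let the rates be arbitrary and known, with average at most $\beps$, and put $\lambda=\beps+1/T$. A deterministic algorithm has revenue loss at most $\sqrt{2\lambda}+O(\lambda^{2/3})$.
\end{theorem}

\begin{proof}
We cut the seller's uncertainty into small tokens. She keeps each token as a safety margin until a deadline, and then tests it by raising the price. The deadlines are chosen so that the margin saved by a rejection pays for the lost sale.

Assume $\lambda\le1/8$, since otherwise the claim is trivial. Put $\theta=\lambda^{1/3}$, $H=\lceil\lambda^{-2/3}\rceil\le T$ and $\xi=T^{-2}$. Set $v_0=\eps_0=1/2$, and round every $2\eps_t$ up to a multiple of $\xi$. At step $t$, a total of $2\eps_{t-1}/\xi$ tokens are \emph{born}. Number the tokens so that their birth times satisfy $b_1\le\dots\le b_n$. Then $n\xi\le2\lambda T$.

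\emph{Deadlines.} For $i=n,\dots,1$, define a deadline $d_i$ and a weight $w_i=\xi(d_i-b_i)$. The deadline is the least $t\ge b_i$ such that
\[t=\min(b_i+H,T+1)\qquad\text{or}\qquad\sum_{j>i:\ b_j\le t}w_j\ge1 .\]
This definition gives $d_1\le\dots\le d_n$. Fix $t$, and consider the tokens with $b_i\le t<d_i$. The first weighs at most $\xi H\le1/T$. Its deadline has not arrived, so the others together weigh less than $1$. Summing over $t$ gives $\sum_iw_i^2/\xi\le T+1$. By Cauchy--Schwarz,
\begin{equation}\label{eq:weights}
\sum_iw_i\le\sqrt{n\xi(T+1)}\le\sqrt{2\lambda}\,T+1.
\end{equation}

\begin{quote}
\textbf{Algorithm 5.} Keep an interval $[\ell,r]$, a set $Q$ of tokens, a buffer $B$ and a reserve $R$. Initially $\ell=r=1/2$, $Q=\emptyset$ and $B=R=0$. At step $t$:
\begin{enumerate}
\item Widen $[\ell,r]$ by $\eps_{t-1}$ on each side. Add the tokens born at $t$ to $Q$.
\item \emph{Release} from $Q$ each token with deadline $t$, adding $\xi$ to $B$ for each. If the latest rejection was at step $t-H$, add $R$ to $B$ and set $R\leftarrow0$.
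\item Post $p_t=\ell+\theta B$. After a sale, set $\ell\leftarrow p_t$ and $B\leftarrow(1-\theta)B$. After a rejection, set $r\leftarrow p_t$, $R\leftarrow\theta B$, $B\leftarrow0$ and $Q\leftarrow\emptyset$.
\end{enumerate}
\end{quote}

A subscript $t$ denotes the state when $p_t$ is posted. By induction, $v_t\in[\ell_t,r_t]$ and $r_t-\ell_t=\xi|Q_t|+B_t+R_t$. Cut time into cycles after each rejection, and consider a cycle that ends with a rejection at time $\tau$. Since the deadlines are ordered, $Q_\tau$ is a final segment of the tokens born in the cycle.

\emph{Sales.} For each $t<\tau$ in the cycle we claim that $r_t-v_t\ge\xi|Q_t\cap Q_\tau|$. This is clear if the intersection is empty. Otherwise $Q_\tau\setminus Q_t$ is the set of all tokens born in $(t,\tau]$. So $r-v$ grows by at most $\xi|Q_\tau\setminus Q_t|$ between these times, and the claim follows from $r_\tau-v_\tau>r_\tau-p_\tau\ge\xi|Q_\tau|$. Hence
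\[v_t-p_t\le\xi|Q_t\setminus Q_\tau|+B_t+R_t .\]
Over the cycle, the first terms sum to at most the weight of the released tokens.

\emph{The rejection.} At most $T/H$ cycles have $H$ or more steps. Suppose this cycle is shorter, so the reserve was not moved to the buffer. A rejection requires $B_\tau>0$, so some token was released. Let $i$ be the largest released index. Then $d_i\le\tau<\min(b_i+H,T+1)$, so the tokens $j>i$ born by time $d_i$ have total weight at least $1$. They all lie in $Q_\tau$ and have not been charged for the sales. They pay for the rejection.

In a final cycle without a rejection, use $v_t-p_t\le\xi|Q_t|+B_t+R_t$ directly. Every token is charged at most its weight, so
\[L\le\sum_iw_i+\frac TH+\sum_t(B_t+R_t).\]

\emph{Buffer and reserve.} Let $Z$ be the total amount ever added to $B$. Each reserve is a fraction $\theta$ of a buffer that is then emptied, so all reserves together amount to at most $\theta Z$. Thus $Z\le n\xi+\theta Z$, and $Z\le4\lambda T$. Step $t$ removes at least $\theta B_t$ from the buffer, so $\sum_tB_t\le Z/\theta$. A reserve lasts at most $H$ steps, so $\sum_tR_t\le H\theta Z$. Both bounds, and $T/H$, are $O(\lambda^{2/3}T)$. Together with \eqref{eq:weights}, this proves the theorem.
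\end{proof}

\end{document}
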